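# A series law for the convergence rate of the Metropolis–Hastings simulation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holden bounded the error of the Metropolis–Hastings algorithm in the relative supremum norm under a path condition. Any two states must be joined by $s$ jumps through domains of probability at least $b_j$, on which the ratio of the generation function to the target is at least $a_j$. His rate is a product over the jumps. For generation functions with a Lebesgue density and $s\ge2$, we show that the same condition bounds the convergence time by a sum: that of the resistances $1/(a_jb_jb_{j+1})$ and an end term. For constant $a$ and $b$ the exponent of convergence is at least $2ab^2/(s-2+8b)$ and at least $ab^3/44$, where the product gives about $a^sb^{s-1}/s$. If $ab\le1/4$, $b\le 1/8$ and $s$ exceeds an explicit logarithmic threshold, the larger of our two bounds has the best possible order. The constant 2 is asymptotically best possible when, in addition, $s$ is large compared with the threshold and small compared with $1/b$.

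*Key words and phrases.* Markov chain Monte Carlo, Metropolis–Hastings algorithm, relative supremum norm, minorization, electrical resistance.

## 1. Introduction

This paper asks how fast the Metropolis–Hastings algorithm must converge when only local lower bounds on its generation function $q$ are known. Let $f$ be the target density and $p^i$ the density after $i$ iterations. The error is measured in the relative supremum norm $\sup_x|p^i(x)/f(x)-1|$.

Under a global lower bound $q\ge af$ the error contracts by $1-a$ in each iteration. See Mengersen & Tweedie (1996) for independent proposals, and Wang (2022) for the exact rate in that case. Holden (1996) treated generation functions that vanish on part of the space. If any two states are joined by $s$ jumps, with $q/f\ge a_j$ on domains of probability at least $b_j$, his main theorem gives a contraction by $1-c$ every $s$ iterations, where

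$$c=a_0\prod_{j=1}^{s-1}a_jb_j. \tag{1}$$

This is a Doeblin constant for $s$ iterations. Holden (2000) relates Doeblin's condition to this norm for general chains, and Kim & Rao (2026) transfer such conditions from a proposal chain to its Metropolis version. The constant (1) is typically exponentially small in $s$.

Polynomial bounds are known from other methods. The canonical paths of Diaconis & Stroock (1991) and Sinclair (1992) were carried over to $\mathbb R^n$ by Yuen (2000). Applied directly to Holden's paths with $a_j=a$ and $b_j=b$, they bound the $L^2$ relaxation time by a multiple of $s^2/(ab^2)$. The negative spectrum and the passage to the supremum norm then need separate arguments. Diaconis, Lebeau & Michel (2011) and Andrieu, Lee, Power & Wang (2024) obtain precise results for random walk proposals, under regularity or isoperimetric assumptions that are not made here. For finite graphs with a given minimum degree, the smallest spectral gap was determined asymptotically by Zhu (2026) and by Abdi & Ghorbani (2026).

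We determine what Holden's condition itself implies, for generation functions with a Lebesgue density and $s\geq2$. Theorem 1 gives

$$\sup_x\left|\frac{p^i(x)}{f(x)}-1\right|\le 2\sqrt e\;e^{-2i/K}\,\sup_x\left|\frac{p^0(x)}{f(x)}-1\right|,$$

where

$$K=\sum_{j=1}^{s-2}\frac1{a_jb_jb_{j+1}}+8\max\left\{\frac1{a_0b_1},\frac1{a_{s-1}b_{s-1}}\right\}.$$

For constant $a$ and $b$ the convergence time is thus linear in $s$. This gains a factor of order $s$ on the canonical path estimate, holds in the stronger norm, and has no logarithmic factor. One may also take $K=88/(ab^3)$, so the number of jumps need not be bounded.

Theorem 2 shows that these bounds are optimal for $ab\le1/4$, $b\le1/8$ and $s$ above a logarithmic threshold. In that range the worst possible exponent has order $ab^2/\min\{s,1/b\}$. It is asymptotic to $2ab^2/s$ when $s$ is far above the threshold and $sb\to0$. Generation functions of lower dimension are treated through a power of the kernel, without a claim of optimality. The converse half of Holden's theorem is neither used nor changed.

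Several tools in the proof are known. The decrease of variance in one iteration was used by Mihail (1989) and Fill (1991). Level sets are the basis of the conductance method of Lawler & Sokal (1988). The two-level flow in Lemma 2 is an analogue of the cut kernel in Zhu (2026). For disjoint, completely connected domains, adding resistances is the classical series law (Aldous & Fill 2002). The new points are that this law survives, with constant one, when the domains overlap and depend on the current state, and that it controls the supremum norm directly.

## 2. The algorithm and the path condition

Let $f$ be a positive probability density on a Borel set $\Omega\subset\mathbb R^n$, and put $\pi(dx)=f(x)\,dx$. In state $y$ the algorithm draws $x$ from the density $q(x\mid y)$. It moves to $x$ with probability

$$\min\left\{1,\frac{f(x)q(y\mid x)}{f(y)q(x\mid y)}\right\}$$

and otherwise stays at $y$. Its transition kernel $P$ therefore satisfies

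$$P(y,dx)\ge k(x,y)\,\pi(dx),\qquad k(x,y)=\min\left\{\frac{q(x\mid y)}{f(x)},\frac{q(y\mid x)}{f(y)}\right\}.$$

The kernel is reversible, meaning that the measure $\nu(dz,dw)=\pi(dz)P(z,dw)$ is symmetric.

In this notation, and for $s\ge2$, the path condition of Holden's theorem reads as follows.

**CONDITION (H).** For all $x,y\in\Omega$ there are domains $D_j(\cdot)$, $1\le j\le s-1$, with $\pi(D_j(\cdot))\ge b_j>0$, such that every sequence

$$x^s=y,\quad x^{s-1}\in D_{s-1}(x^s),\quad\dots,\quad x^1\in D_1(x^2),\quad x^0=x$$

satisfies $k(x^j,x^{j+1})\ge a_j>0$ for $0\le j\le s-1$.

We work with a weaker condition, which makes sense for any kernel $P$ that is reversible with respect to $\pi$.

**DEFINITION.** A *thick path* of length $s\ge2$ from $y$ to $x$ consists of measurable sets $L_1,\dots,L_{s-1}$, the set $L_s=\{y\}$, and positive numbers $a_0,\dots,a_{s-1}$ and $b_1,\dots,b_{s-1}$ with two properties.

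1. $P(x,A)\ge a_0\pi(A)$ for all measurable $A\subset L_1$.
2. For $1\le j\le s-1$, every $z\in L_{j+1}$ has a measurable set $D_j(z)\subset L_j$ with $\pi(D_j(z))\ge b_j$, such that $P(z,A)\ge a_j\pi(A)$ for all measurable $A\subset D_j(z)$.

Its *interior resistance* and *end resistance* are, respectively,

$$\sum_{j=1}^{s-2}\frac1{a_jb_jb_{j+1}}\qquad\text{and}\qquad\max\left\{\frac1{a_0b_1},\frac1{a_{s-1}b_{s-1}}\right\}.$$

The sets $L_j$ may overlap in any way. Downward induction from $L_s$ gives $\pi(L_j)\ge b_j$ for $1\le j\le s-1$. The end resistance is at least 1, since $a_{s-1}b_{s-1}\le P(y,\Omega)$.

**LEMMA 1.** *Under (H), any two states are joined by a thick path of length $s$ with the same constants $a_j$ and $b_j$.*

PROOF. Fix $x$ and $y$. Put $L'_1=\{z;\ k(x,z)\ge a_0\}$ and, for $1\le j\le s-1$,

$$D'_j(z)=\{w\in L'_j;\ k(z,w)\ge a_j\},\qquad L'_{j+1}=\{z;\ \pi(D'_j(z))\ge b_j\}.$$

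These sets are measurable by Tonelli's theorem. Every $x^1$ occurring in a sequence of (H) lies in $L'_1$. If every such $x^j$ lies in $L_j'$, then $D_j(x^{j+1})\subset D_j'(x^{j+1})$, so every such $x^{j+1}$ lies in $L'_{j+1}$. Hence $y\in L_s'$, and $L_1',\dots,L_{s-1}',\{y\}$ form a thick path with the domains $D'_j$. □

In Sections 3–5, $P$ is any reversible kernel.

## 3. An expression for the decrease in variance

Write $Pg(z)=\int g(w)P(z,dw)$. By reversibility, $P(p^i/f)$ is a version of $p^{i+1}/f$, and we always use this version. For the Metropolis–Hastings kernel this is the recursion in Holden's lemma.

For a bounded measurable function $g$ and levels $t\le t'$, define

$$C_1(t,t')=\nu\{(z,w);\ Pg(z)>t',\ g(w)\le t\},$$

$$C_2(t,t')=\nu\{(z,w);\ g(z)>t',\ Pg(w)\le t\}.$$

**LEMMA 2.** *The quantity $E(g)=\operatorname{Var}_\pi g-\operatorname{Var}_\pi Pg$ satisfies*

$$E(g)=2\iint_{t\le t'}\big(C_1(t,t')+C_2(t,t')\big)\,dt\,dt'. \tag{2}$$

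PROOF. Expanding the square and using the invariance of $\pi$ gives

$$E(g)=\int\big(g(w)-Pg(z)\big)^2\,\nu(dz,dw).$$

For $\alpha>\beta$, the number $(\alpha-\beta)^2$ is twice the area of $\{(t,t');\ \beta\le t\le t'<\alpha\}$. Hence the pairs with $Pg(z)>g(w)$ contribute the term with $C_1$. The pairs with $g(w)>Pg(z)$ contribute the term with $C_2$, because $\nu$ is symmetric. □

## 4. A series law for thick paths

Fix a thick path and a bounded measurable $g$. We place $g$ and $Pg$ alternately along the path. For $1\le j\le s-1$ let

$$\phi_j=\begin{cases}g&\text{if } s-1-j\text{ is even},\\ Pg&\text{if } s-1-j\text{ is odd},\end{cases}\qquad u_j(t)=\min\left\{1,\frac{\pi(L_j\cap\{\phi_j>t\})}{b_j}\right\}.$$

Each $u_j$ equals 1 for $t<\inf g$ and 0 for $t\ge\sup g$.

The difficulty is that one transition of the chain may serve many steps of the path, so the contributions of the steps cannot simply be added. The alternation separates even steps from odd steps. We show that, at each level $t$, one step of each kind is enough.

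**PROPOSITION.** *(a) If the path has interior resistance $W$, then*

$$\int\big(u_{s-1}(t)-u_1(t)\big)\,dt\le\sqrt{W E(g)}.$$

*(b) If all $a_j\ge a>0$ and all $b_j\ge b>0$, then the Lebesgue measure of $J=\{t;\ u_{s-1}(t)>1/2>u_1(t)\}$ satisfies*

$$|J|\le\sqrt{72\,E(g)/(ab^3)}.$$

PROOF. For $1\le j\le s-1$ and $z\in L_{j+1}$, at most $\pi(L_j\cap\{\phi_j>t\})$ of the mass of $D_j(z)$ lies in $\{\phi_j>t\}$. Therefore

$$P(z,\{\phi_j\le t\})\ge a_jb_j\big(1-u_j(t)\big). \tag{3}$$

Let $1\le j\le s-2$ and put $c_j=a_jb_jb_{j+1}$. The set $L_{j+1}\cap\{\phi_{j+1}>t'\}$ has mass at least $b_{j+1}u_{j+1}(t')$. Integrating (3) over this set gives, for $t\le t'$,

$$c_j\,u_{j+1}(t')\big(1-u_j(t)\big)\le\begin{cases}C_1(t,t')&\text{if } s-1-j\text{ is even},\\ C_2(t,t')&\text{if } s-1-j\text{ is odd}.\end{cases} \tag{4}$$

For $s=2$ both assertions are trivial, so assume $s\ge3$.

(a) Put $h_j(t)=\min\{u_{j+1}(t),1-u_j(t)\}$ for $1\le j\le s-2$. Let $S(t)$ be the maximum of $h_j(t)$ over even $j$ plus its maximum over odd $j$, where an empty maximum is zero. We claim that

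$$S(t)\ge u_{s-1}(t)-u_1(t). \tag{5}$$

Fix $t$ and omit it from the notation. Let $H_j$ be the maximum over the parity class of $j$, so that $H_j+H_{j-1}=S$. Suppose that $S<u_{s-1}-u_1$. Then $S<1$ and $u_{s-1}>H_{s-2}$.

Whenever $u_{j+1}>H_j$, the inequality $h_j\le H_j$ forces $1-u_j\le H_j$, and hence

$$u_j\ge1-H_j>H_{j-1}.$$

Applying this for $j=s-2,\dots,1$ gives $u_1\ge1-H_1\ge1-S$. Thus $u_{s-1}-u_1\le S$, a contradiction. This proves (5).

Now put $w_j(t)=h_j(t)$ if $j$ is the smallest index attaining the maximum in its parity class, and $w_j(t)=0$ otherwise. These functions are measurable, vanish outside $[\inf g,\sup g]$, and have sum $S$.

We have $w_j(t)\le1-u_j(t)$ and $w_j(t')\le u_{j+1}(t')$. For each $t$, at most one even index and one odd index have $w_j(t)\neq0$. So (4) gives

$$\sum_jc_j\,w_j(t)\,w_j(t')\le C_1(t,t')+C_2(t,t')\qquad\text{for } t\le t'.$$

Integrating and using (2), we obtain $\sum_jc_j(\int w_j\,dt)^2\le E(g)$. By (5) and the Cauchy–Schwarz inequality,

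$$\int(u_{s-1}-u_1)\,dt\le\sum_j\int w_j\,dt\le\Big(\sum_jc_j^{-1}\Big)^{1/2}E(g)^{1/2}.$$

(b) Let $\mu$ be the sum of the laws of $g$ and $Pg$ under $\pi$. It has total mass 2. Remove from the real line the quantiles of $\mu$ at the multiples of $b/4$. What remains is at most $\lceil8/b\rceil\le9/b$ open intervals $I_l$, each with $\mu(I_l)\le b/4$.

Let $t\le t'$ both lie in $J\cap I_l$. Since $t'\in J$, some $j\le s-2$ has $u_{j+1}(t')\ge1/2>u_j(t')$. For this $j$,

$$u_j(t)\le u_j(t')+\mu((t,t'])/b\le3/4.$$

Then (4) gives $C_1(t,t')+C_2(t,t')\ge ab^2/8$. By (2) and the Cauchy–Schwarz inequality,

$$E(g)\ge\frac{ab^2}8\sum_l|J\cap I_l|^2\ge\frac{ab^3}{72}\,|J|^2.\qquad\square$$

## 5. Convergence for vanishing generation function

Write $\operatorname{osc}g=\sup g-\inf g$.

**THEOREM 1.** *Let $P$ be reversible with respect to $\pi$. Assume that each ordered pair of states, equal or not, is joined by a thick path, and that the lengths of these paths all have the same parity. The paths and their constants may depend on the pair. Define $K$ in either of the following ways.*

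1. *If all the paths have interior resistance at most $W$ and end resistance at most $r$, let $K=W+8r$.*
2. *If all the paths have all $a_j\ge a>0$ and all $b_j\ge b>0$, let $K=88/(ab^3)$.*

*Then, for every bounded measurable $g$ and every $i\ge0$,*

$$\operatorname{osc}P^ig\le e^{1/2-2i/K}\operatorname{osc}g. \tag{6}$$

*In particular, if $p^0/f$ is bounded, then*

$$\sup_{x}\left|\frac{p^i(x)}{f(x)}-1\right|\le 2e^{1/2-2i/K}\sup_x\left|\frac{p^0(x)}{f(x)}-1\right|, \tag{7}$$

*and $|P^i(x,A)-\pi(A)|\le e^{1/2-2i/K}$ for every state $x$ and every measurable set $A$.*

By Lemma 1 the theorem applies under (H), with the value of $K$ given in the introduction. For $a_j=a$ and $b_j=b$, the exponent $2/K$ can be taken to be

$$\max\left\{\frac{2ab^2}{s-2+8b},\ \frac{ab^3}{44}\right\}. \tag{8}$$

Holden's exponent is $-s^{-1}\log(1-c)$, which is about $a^sb^{s-1}/s$. The ratio of the first term in (8) to $a^sb^{s-1}/s$ has order $a^{-2}(ab)^{3-s}$. It grows exponentially with $s$ when $ab<1$.

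For very short paths the product (1) can be the better bound. It is then recovered up to a constant factor by applying Theorem 1 to $P^s$. Indeed, (H) gives $P^s(y,\cdot)\ge c\pi$. This provides thick paths for $P^s$ with $L_1=\Omega$, $W=0$ and $r=1/c$.

The parity assumption cannot be removed. A chain that alternates between two halves of $\Omega$, sampling afresh each time, has thick paths of lengths 2 and 3 and does not converge.

PROOF OF THEOREM 1. Let $M_i$ and $m_i$ be the supremum and infimum of $P^ig$. Put $o_i=M_i-m_i$ and $V_i=\operatorname{Var}_\pi P^ig$. The sequence $M_i$ is nonincreasing, $m_i$ is nondecreasing, and $V_i\le o_i^2/4$.

*Step 1: the two ends of a path.* Consider case 1. Take the path from $y$ to $x$ and let $I=[m_0,M_0]$. Inequality (3) with $j=s-1$ gives $1-u_{s-1}(t)\le rP(y,\{g\le t\})$. Property 1 of a thick path gives $u_1(t)\le rP(x,\{\phi_1>t\})$. Both $g$ and $\phi_1$ take their values in $I$, so

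$$\int_I(1-u_{s-1}+u_1)\,dt\le r\big(M_0-Pg(y)\big)+r\big(P\phi_1(x)-m_0\big). \tag{9}$$

Adding part (a) of the proposition, we get

$$o_0\le r\big(M_0-Pg(y)\big)+r\big(P\phi_1(x)-m_0\big)+\sqrt{WE(g)}.$$

By the parity assumption, $\phi_1$ is the same function, $g$ or $Pg$, for all pairs. We may therefore optimize over $x$ and $y$ separately. Since $\sup Pg\ge M_2$ and $\inf P\phi_1\le m_2$,

$$o_0\le r(o_0-o_2)+\sqrt{W(V_0-V_1)}. \tag{10}$$

In case 2, inequality (9) holds with $1/(ab)$ in place of $r$. Its integrand is nonnegative, and it is at least $1/2$ on $I\setminus J$. Thus $o_0$ is at most $|J|$ plus twice the integral in (9). Part (b) of the proposition now gives (10) with $r=2/(ab)$ and $W=72/(ab^3)$. For these values $W+8r\le88/(ab^3)$.

In both cases it remains to deduce (6), with $K=W+8r$, from (10) and $r\ge1$.

*Step 2: squaring.* We show that

$$o_0^2\le r(o_0^2-o_2^2)+W(V_0-V_1). \tag{11}$$

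Put $\delta=o_0-o_2\ge0$. If $r\delta\ge o_0$, then $r(o_0^2-o_2^2)=r\delta(o_0+o_2)\ge o_0^2$. Otherwise (10) and $r^2\ge r$ give

$$W(V_0-V_1)\ge(o_0-r\delta)^2\ge o_0^2-r\delta(2o_0-\delta)=o_0^2-r(o_0^2-o_2^2).$$

*Step 3: iteration.* Define

$$\Lambda_i=r(o_i^2+o_{i+1}^2)+WV_i,\qquad T=2r+W/4=K/4.$$

Inequality (11), applied to $P^ig$, says that $\Lambda_i-\Lambda_{i+1}\ge o_i^2$. Also $\Lambda_i\le To_i^2$. Hence $\Lambda_{i+1}\le(1-1/T)\Lambda_i$, and so $\Lambda_i\le Te^{-i/T}o_0^2$.

Let $l=\lfloor T\rfloor$. Since $o_i$ is nonincreasing,

$$To_{i+l}^2\le\sum_{j=i}^{i+l}o_j^2\le\Lambda_i\le Te^{-i/T}o_0^2.$$

Thus $o_i^2\le e^{1-i/T}o_0^2$ for $i\ge l$. For $i<l$ this inequality is trivial. Taking square roots gives (6).

Finally, $\int g\,d\pi$ lies between $m_i$ and $M_i$. The choices $g=p^0/f$ and $g=1_A$ give the last two assertions. □

## 6. Some examples

The first examples show that Theorem 1 cannot be improved. The *exponent* of an algorithm is the infimum, over initial densities with $p^0/f$ bounded, of

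$$\liminf_{i\to\infty}\ -\frac1i\log\sup_x\left|\frac{p^i(x)}{f(x)}-1\right|.$$

Let $\gamma(a,b,s)$ be the infimum of the exponents of all Metropolis–Hastings algorithms that satisfy (H) with $a_j=a$ and $b_j=b$.

**THEOREM 2.** *Assume $ab\le1/4$ and $b\le1/8$, and put*

$$d=\left\lfloor\frac1{ab}\right\rfloor-2,\qquad\ell=\left\lceil\frac{\log(1/b)}{\log d}\right\rceil.$$

1. *If $a,b,s$ vary so that $s/\ell\to\infty$ and $sb\to0$, then*
$$\gamma(a,b,s)=(2+o(1))\frac{ab^2}s.$$
2. *If $s\ge4\ell+6$, then*
$$\frac1{44}\,\frac{ab^2}{\min\{s,1/b\}}\le\gamma(a,b,s)\le13\,\frac{ab^2}{\min\{s,1/b\}}.$$

The threshold $\ell$ is mild. It equals 1 when $a\le1/2$. In general, (H) forces $c\le1$, that is, $s\ge s_0$ where $s_0=\log(1/b)/\log(1/(ab))$. Since $d\ge(ab)^{-1/3}$, we have $\ell\le1+3s_0$.

PROOF. The lower bounds follow from (8), since $8b\le2$. For the upper bounds, let $N$ be an integer with

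$$1\le N\le\min\{s/2-\ell-1,\ 1/(4b)\}.$$

We construct an algorithm on $\Omega=(0,1)$ with $f=1$. The space is divided into intervals, called cells, and $|v|$ denotes the length of the cell $v$. The design is a variant of the lollipop graph, whose long handle is a familiar source of slow convergence (Aldous & Fill 2002).

*The core cells.* Take cells $v_0,\dots,v_N$ of length $b$. Join consecutive cells by an edge, and put a loop at $v_0$. Let

$$\theta=\frac{1-2(N+1)b+(2N+1)ab^2}{2(1-ab)}.$$

The numerator lies between $2b$ and 1, and the denominator between $3/2$ and 2. Hence $b\le\theta\le1$.

Attach to $v_N$ a tree of $\lfloor\theta/b\rfloor$ further cells, filled level by level with at most $d$ children per cell. Give them length $b$, except for the last one. That cell is a leaf, and its length in $[b,2b)$ is chosen so that these cells have total length $\theta$. Since $d^\ell\ge1/b$, the tree has depth at most $\ell$.

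Put $q(x\mid y)=a$ when the core cells containing $x$ and $y$ are joined by an edge or by the loop.

*The pendant cells.* For a core cell $v$, let $\rho_v$ be $a$ times the total length of the core cells joined to $v$. Then $\rho_v<(d+2)ab\le1$. Attach to $v$ a new cell $v'$ of length $(1-\rho_v)|v|$, and put $q=1/|v|$ between $v$ and $v'$ in both directions. This value is at least $1/(2b)\ge a$. Put $q=0$ elsewhere.

The function $q$ is symmetric and integrates to one in each variable. The total length of all cells is

$$2\big((N+1)b+\theta\big)-(2N+1)ab^2-2ab\,\theta=1.$$

So $q$ is a generation function on $(0,1)$, every proposal is accepted, and $k=q$.

*Condition (H).* Every cell is within $N+\ell+1\le s/2$ edges of $v_0$. From the cell of $y$, walk to $v_0$, use the loop as often as needed, and walk on to the cell of $x$. This gives a walk of exactly $s$ edges whose intermediate cells are all core cells. Taking these cells as the domains $D_j$ verifies (H).

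*A slow mode.* Let $g$ be constant on cells, with $|g|=j/N$ on $v_j$ and $v_j'$, and $|g|=1$ on all other cells. Choose the sign of $g$ by the parity of the distance from $v_0$. Then $g(z)+g(w)=0$ across the loop and across every edge except the $N$ edges $v_{j-1}v_j$. Consequently, in $L^2(\pi)$,

$$\langle g,g+Pg\rangle=\frac12\int\big(g(z)+g(w)\big)^2\nu(dz,dw)=\frac{ab^2}N,\qquad\|g\|^2\ge1-2Nb.$$

The operator $P$ is self-adjoint on the finite-dimensional space of functions constant on cells. It therefore has an eigenfunction $\psi$ in that space with eigenvalue $\lambda\le-1+\eta$, where

$$\eta=\frac{ab^2}{N(1-2Nb)}\le\frac{2ab^2}N\le\frac1{16}.$$

Since $\lambda\ne1$, the function $\psi$ has mean zero. For small $\epsilon$, the function $p^0=1+\epsilon\psi$ is a density, and $p^i-1=\epsilon\lambda^i\psi$. Hence

$$\gamma(a,b,s)\le-\log(1-\eta)\le\frac\eta{1-\eta}.$$

For part 1, take $N=\lfloor s/2\rfloor-\ell-1$. This choice is eventually admissible and gives $\eta=(2+o(1))ab^2/s$.

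For part 2, take the largest admissible $N$. It satisfies

$$N\ge\min\{s/4,\ 1/(6b)\}\ge\min\{s,1/b\}/6.$$

The upper bound follows because $12\cdot16/15<13$. □

The next example shows the gain for an ordinary algorithm. It is Example 7 in Holden (1996), where the exponent obtained is exponentially small in $1/\beta$.

**EXAMPLE 1.** Let $\Omega=(0,1)$, $f=1$ and $0<\beta<1/4$. Let $q(\cdot\mid y)$ be uniform on $(y-\beta,y+\beta)\cap\Omega$. Then $k(x,y)\ge a=1/(2\beta)$ for $|x-y|<\beta$.

Put $b=2\beta/3$ and $s=2+\lceil3/\beta\rceil$. Let $L_1,\dots,L_{s-1}$ be equally spaced open subintervals of $\Omega$ of length $b$, with $x$ in the first and $y$ in the last. Points in consecutive intervals are less than $b+1/(s-2)\le\beta$ apart, so this is a thick path. By (8) the exponent is at least $(4/27+o(1))\beta^2$ as $\beta\to0$.

This is the correct order. For $g(x)=x-1/2$ we have $\langle g,g-Pg\rangle\le\beta^2/2=6\beta^2\|g\|^2$. The spectral theorem and Jensen's inequality then give $\|P^ig\|\ge(1-6\beta^2)^i\|g\|$. So the exponent is at most $(6+o(1))\beta^2$.

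When the generation function has lower dimension, Theorem 1 is applied to a power of $P$, which is again reversible.

**EXAMPLE 2.** Let $f$ be uniform on an open set $\Omega\subset\mathbb R^n$ of finite volume. One coordinate is chosen at random and shifted by a uniform amount in $(-\delta,\delta)$. The move is rejected if it leaves $\Omega$. All cubes below are open and parallel to the axes.

If $z$ and $w$ lie in a cube of side $\delta$ contained in $\Omega$, the $n!$ orders of updating the coordinates give

$$P^n(z,dw)\ge n!\,(2n\delta)^{-n}\,dw.$$

Fix $s\ge3$. Assume that any $x$ and $y$ are linked by cubes $L_1\ni x,\dots,L_{s-1}\ni y$ of side $\delta/2$, with consecutive ones lying in a common cube of side $\delta$ in $\Omega$. These are thick paths for $P^n$, with

$$b=\frac{(\delta/2)^n}{|\Omega|},\qquad ab=\frac{n!}{(4n)^n}.$$

The exponent per iteration is therefore at least $2ab^2/\big(n(s-2+8b)\big)$. The bound on the convergence time is exponential in the dimension, but only linear in the length of the path.

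## 7. Closing remarks

The product (1) accounts only for a chain that makes $s$ prescribed jumps without a single failure. A reversible chain may retreat and try again, and the series law measures the cost of doing so. Each interior jump adds its resistance to the convergence time, however the domains overlap. For constant $a$ and $b$, the time stops growing with $s$ once $s$ has order $1/b$.

Theorem 2 does not cover $ab>1/4$, $b>1/8$, paths shorter than the threshold, or unequal constants $a_j$ and $b_j$. When $sb$ does not tend to zero, it determines the order but not the leading constant. The extremal algorithms are nearly periodic, and we leave open whether the constant 2 can be increased for kernels with nonnegative spectrum.
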